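\documentclass{article}
\usepackage{times}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[top=1in, bottom=1in, left=1.5in, right=1.5in]{geometry}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\nullset}{\mathcal{H}_{0}}
\newcommand{\fdp}{\mathrm{FDP}}
\newcommand{\fdr}{\mathrm{FDR}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Short Proofs for Ordered Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive SeqStep tests a ranked list of hypotheses by rejecting the small p-values that precede a data-dependent cutoff. \citet{lei16} established two theorems about it: finite-sample control of the false discovery rate (FDR), and a formula for its limiting power. We give short proofs of both. For the first, we observe that turning a large p-value into a small one moves the ``$+1$'' in the stopping rule from the numerator to the denominator. It follows that the FDR is at most the mean of a ratio which, by definition, never exceeds the target level. No martingale is involved, and neither the auxiliary ratio nor the threshold-comparison lemma of existing leave-one-out proofs is needed. For uniform nulls the argument gives the FDR exactly. For the second theorem, we clear denominators in the stopping rule and apply a single law of large numbers, with no division into cases and no Lipschitz assumption.
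\end{abstract}

\section{Introduction}

Many procedures for controlling the false discovery rate (FDR) of \citet{bh95} work by estimating the share of errors in each of a nested family of rejection sets, then reporting the largest set whose estimate is at most $q$. Suppose that hypotheses $H_1,\ldots,H_n$ have p-values $p_1,\ldots,p_n$, that $\nullset$ indexes the true nulls, and that $\mathcal{S}$ is the reported set. The error to be controlled is
\[
\fdr=\E\,\fdp,\qquad \fdp=\frac{|\mathcal{S}\cap\nullset|}{|\mathcal{S}|\vee 1}.
\]
The difficulty in analyzing such a procedure is that the same data produce the estimate and select the set.

Adaptive SeqStep (AS), introduced by \citet{lei16}, is a procedure of this kind for hypotheses ranked in advance. It includes the Selective SeqStep+ (SS) procedure of \citet{barber15}, on which the knockoff filter rests. \citet{lei16} show that AS controls the FDR (their Theorem 1) and compute its asymptotic power (their Theorem 2). Three types of argument have been used for results like these: martingale, leave-one-out and limiting-curve arguments.

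Martingale arguments, in the tradition of \citet{storey04}, bound the FDP by a ratio of null counts and apply optional stopping in reverse time. This is the route of \citet{barber15} and \citet{lei16}, and it remains the one taken in recent treatments such as \citet{hemerik26} for SS and \citet{ramdas26} for AS.

Leave-one-out arguments instead rerun the procedure with one observation altered. They are standard for the Benjamini--Hochberg procedure \citep[e.g.,][]{fer06}. \citet{barber20} found one for knockoffs, and \citet{li21} adapted it to SS. This is the simplest earlier proof that we know of and the closest to ours. We borrow its central idea, which is to set a null p-value to zero and then trade the event that it was small for the event that it was large.

Limiting-curve arguments compute power by showing that the estimated FDP approaches a deterministic function and finding where that function crosses $q$. They appear in \citet{gen02} and \citet{storey04} for unordered hypotheses, and in \citet{li17} and \citet{lei16} for ordered ones.

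Section~\ref{sec:as} defines AS and a companion stopping index that governs its FDR. Section~\ref{sec:power} treats asymptotic power. Section~\ref{sec:comp} compares our proofs with the earlier ones, and Section~\ref{sec:conc} closes with a question. The proofs, in Appendices A and B, use no result from the multiple testing literature.

\section{Adaptive SeqStep and FDR Control}\label{sec:as}

Fix $q\in(0,1)$ and $0\le s\le\lambda<1$, and put
\[
c=\frac{s}{1-\lambda},\qquad R(k)=\sum_{i\le k}I(p_i\le s),\qquad A(k)=\sum_{i\le k}I(p_i>\lambda).
\]
Call $k\in\{1,\ldots,n\}$ {\em admissible} if
\begin{equation}\label{eq:adm}
c\cdot\frac{1+A(k)}{R(k)\vee 1}\le q.
\end{equation}
Let $K$ be the largest admissible index, with $K=0$ if there is none. AS rejects $H_i$ when $i\le K$ and $p_i\le s$. Taking $\lambda=s$ gives SS.

If one of the first $k$ p-values is moved from above $\lambda$ to below $s$, the fraction in \eqref{eq:adm} becomes $A(k)/(1+R(k))$, whichever p-value was moved. This suggests the companion index
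\begin{equation}\label{eq:L}
L=\max\left\{k\in\{0,\ldots,n\}:\; c\cdot\frac{A(k)}{1+R(k)}\le q\right\},
\end{equation}
which always exists because $k=0$ qualifies. Write $A_0(k)\le A(k)$ for the number of {\em null} indices $i\le k$ with $p_i>\lambda$.

\begin{theorem}\label{thm:fdr}
Suppose that for each $i\in\nullset$, $p_i$ is independent of $(p_j)_{j\ne i}$ and $P(p_i\le x)\le x$ for all $x\in[0,1]$. Then AS satisfies
\[
\fdr\;\le\;\E\left[\frac{c\,A_0(L)}{1+R(L)}\right]\;\le\; q.
\]
The first inequality is an equality when the null p-values are uniform.
\end{theorem}

Appendix A contains the proof. The statement includes Theorem 1 of \citet{lei16}, where the nulls are also assumed to share one distribution. As in that theorem, the non-null p-values may depend on one another in any way.

\section{Asymptotic Power}\label{sec:power}

\subsection{The Two-groups Model}

We work in the varying coefficient two-groups (VCT) model of \citet{lei16}, with its labels written out.

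\begin{definition}[VCT model]
Let $\pi:[0,1]\to[0,1]$ be measurable and let $F_0,F_1$ be distribution functions on $[0,1]$. For each $n$, the pairs $(\theta_i,p_i)$, $i\le n$, are independent, with $\theta_i\sim\mathrm{Bernoulli}(\pi(i/n))$ and $p_i\mid\theta_i\sim F_{\theta_i}$. Hypothesis $H_i$ is non-null when $\theta_i=1$. The experiments for different $n$ may be coupled in any way.
\end{definition}

The average non-null probability on $[0,t]$ and the realized power are
\[
\Pi(t)=\frac1t\int_0^t\pi(u)\,du,\qquad
\mathrm{Pow}=\frac{\sum_{i\le K}\theta_iI(p_i\le s)}{1\vee\sum_{i\le n}\theta_i}.
\]
At $t=0$ we read $t\Pi(t)$ as $0$. The data depend on $\pi$ only through its values on a grid, so for $\Pi$ to describe them the Riemann sums must converge:
\begin{equation}\label{eq:grid}
\frac1n\sum_{i\le nt}\pi(i/n)\;\to\; t\Pi(t)\qquad\text{for each }t\in[0,1].
\end{equation}
This holds for every Riemann integrable $\pi$, in particular for monotone or continuous $\pi$. \citet{lei16} use it tacitly when they replace the sum by the integral in their Proposition 1. Stating it costs no generality: Proposition~\ref{prop:grid} in Appendix C shows that their theorem cannot hold for a model in which \eqref{eq:grid} fails.

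\subsection{Limiting Power of AS and SS}

Assume now that $s>0$. Clearing the denominator in \eqref{eq:adm} leads to the random walk
\[
S(k)=qR(k)-cA(k).
\]
Since $R\le R\vee1\le 1+R$ and $S(0)=0$,
\begin{equation}\label{eq:walk}
S(k)\ge c\;\Longrightarrow\; K\ge k,\qquad\text{and}\qquad S(K)\ge -q.
\end{equation}
A uniform null contributes a step of mean $qs-c(1-\lambda)=-s(1-q)$. A non-null contributes a step of mean $qF_1(s)-c(1-F_1(\lambda))$, which is larger by $s(1-q)/\chi$, where
\[
\chi=\frac{1-q}{1-\frac{1-F_1(\lambda)}{1-\lambda}+q\left(\frac{F_1(s)}{s}-1\right)}.
\]
If $F_1$ has a strictly decreasing density, then $F_1(x)>x$ on $(0,1)$, so $0<\chi<\infty$. By \eqref{eq:grid}, the mean of $S(\lfloor nt\rfloor)/n$ tends to the continuous function
\begin{equation}\label{eq:drift}
D(t)=s(1-q)\left(\frac{t\Pi(t)}{\chi}-t\right).
\end{equation}
We therefore expect $K/n$ to approach the last point at which $D$ is non-negative,
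\[
t^*=\max\big(\{0\}\cup\{t\in(0,1]:\Pi(t)\ge\chi\}\big).
\]

\begin{theorem}\label{thm:power}
Let $0<s\le\lambda<1$ and $q\in(0,1)$. In a VCT model satisfying \eqref{eq:grid}, suppose that
\begin{itemize}
\item $\Pi$ decreases strictly on $(0,1]$ and $\Pi(1)>0$;
\item $F_0$ is uniform and $F_1$ has a strictly decreasing density.
\end{itemize}
Then, almost surely,
\[
\frac Kn\to t^*\qquad\text{and}\qquad \mathrm{Pow}\to F_1(s)\,\frac{t^*\Pi(t^*)}{\Pi(1)}.
\]
\end{theorem}

This is Theorem 2 of \citet{lei16}, without their requirement that $\Pi$ be Lipschitz. It is proved in Appendix B. By \eqref{eq:drift}, their critical fraction $\chi$ is the share of non-nulls at which the walk has no drift.

\section{Comparisons with Earlier Proofs}\label{sec:comp}

The martingale and leave-one-out proofs of FDR control begin in the same way. With $V$ the number of false rejections, they use \eqref{eq:adm} at once to remove $R(K)$ from the FDP, which leaves the auxiliary inequality
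\begin{equation}\label{eq:aux}
\E\left[\frac{V}{1+A_0(K)}\right]\le c.
\end{equation}
This bound has uses of its own, such as the construction of e-values \citep{ren24}, but Theorem~\ref{thm:fdr} does not require it.

\begin{description}
\item[Martingale proof] To reach \eqref{eq:aux}, one constructs a reverse filtration, checks a supermartingale inequality by exchangeability, applies optional stopping, and evaluates a binomial expectation. Appendix A uses none of these steps.

\item[Leave-one-out proof] \citet{barber20} expand the ratio in \eqref{eq:aux} into terms, each with its own threshold and its own denominator. After trading small for large in each term, they need a separate lemma stating that two such thresholds agree whenever both indices contribute. The lemma lets them rewrite the denominators so that the terms add up to at most one. We keep the true denominator $R(K)$ and apply the stopping inequality last. The altered threshold is then the explicit index $L$, so there are no pairs of thresholds to compare, and the terms add up to a quantity bounded by \eqref{eq:L}. The reduction to \eqref{eq:aux}, the comparison lemma and the rewriting of denominators all drop out. Since nothing is discarded before the last step, we also obtain an exact formula for the FDR.

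\item[Limiting-curve proof] \citet{lei16} study the ratio in \eqref{eq:adm}, which is unstable for small $k$. They discard an initial segment of length about $(\log n)^2$, bound the error of the ratio from above and below, prove a Lipschitz estimate for its limit, and treat the cases $t^*=0$, $t^*=1$ and $0<t^*<1$ separately. The walk $S$ has bounded steps and its rescaled path converges on all of $[0,1]$, so these steps are unnecessary. Encoding a SeqStep-type rule as a walk is itself a known device \citep[see][]{lifithian21,zhang26}, and the finite-grid step in Lemma~\ref{lem:lln} is the familiar one from the Glivenko--Cantelli theorem.
\end{description}

\section{Conclusions and Future Directions}\label{sec:conc}

Each of the two guarantees for AS follows from rewriting its stopping rule. Moving the ``$+1$'' into the denominator gives FDR control, and clearing the denominator gives the limiting power.

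For uniform nulls, Theorem~\ref{thm:fdr} also accounts for all of the unused error budget:
\[
q-\fdr=\E\left[\frac{c\,(A(L)-A_0(L))}{1+R(L)}\right]+\E\left[\frac{S(L)+q}{1+R(L)}\right].
\]
The first term comes from non-null p-values above $\lambda$. The second is the slack in \eqref{eq:L}, and its numerator lies in $[0,c)$ whenever $L<n$. Raising $\lambda$ leaves fewer non-nulls above it but increases $c$. We have not studied whether this identity can guide the choice of $\lambda$ in finite samples.

\section*{Appendix A: Proof of Theorem \ref{thm:fdr}}

Let $W_i$ be the value that $I(i\le K)/(R(K)\vee1)$ takes when $p_i$ is replaced by $0$. It is a non-negative function of $(p_j)_{j\neq i}$. If $p_i\le s$, the replacement changes no count, so
\[
\fdp=\sum_{i\in\nullset}W_i\,I(p_i\le s).
\]
If $p_i>\lambda$, the replacement lowers $A(k)$ by one and raises $R(k)$ by one for every $k\ge i$. For these $k$ it turns \eqref{eq:adm} into the inequality in \eqref{eq:L}. The new stopping index is thus at least $i$ exactly when $L\ge i$, and in that case it equals $L$. Hence
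\[
W_i=\frac{I(i\le L)}{1+R(L)}\qquad\text{when }p_i>\lambda.
\]
For a null $i$, the variables $W_i$ and $p_i$ are independent, and
\[
P(p_i\le s)\le s=c(1-\lambda)\le c\,P(p_i>\lambda),
\]
with equality throughout if $p_i$ is uniform. Therefore
\[
\fdr=\E\sum_{i\in\nullset}W_i\,I(p_i\le s)
\le c\,\E\sum_{i\in\nullset}W_i\,I(p_i>\lambda)
=\E\left[\frac{c\,A_0(L)}{1+R(L)}\right]\le q,
\]
where the last step uses $A_0\le A$ and the definition of $L$. \qed

\section*{Appendix B: Proof of Theorem \ref{thm:power}}

\begin{lemma}\label{lem:lln}
In a VCT model satisfying \eqref{eq:grid}, let $g(\theta,p)$ be bounded and measurable, and let $\mu_j=\int g(j,p)\,dF_j(p)$ for $j=0,1$. Almost surely, uniformly in $t\in[0,1]$,
\[
G_n(t):=\frac1n\sum_{i\le nt}g(\theta_i,p_i)\;\to\; G(t):=\mu_0t+(\mu_1-\mu_0)\,t\Pi(t).
\]
\end{lemma}

\begin{proof}
Rescale so that $|g|\le1$. For fixed $t$, \eqref{eq:grid} gives $\E G_n(t)\to G(t)$. By the inequality of \citet{hoeffding63}, a sum of at most $n$ independent variables in $[-1,1]$ differs from its mean by more than $n\epsilon$ with probability at most $2e^{-n\epsilon^2/2}$. This is summable in $n$ for every $\epsilon>0$, so by the Borel--Cantelli lemma, almost surely $G_n(t)\to G(t)$ at every rational $t$. On an interval of length $1/m$, $G_n$ varies by at most $1/m+1/n$ and $G$ by at most $1/m$. Comparing with the points $0,1/m,\ldots,1$ gives $\limsup_n\sup_t|G_n(t)-G(t)|\le 2/m$ for every $m$.
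\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:power}}]
Work on the event of probability one where Lemma~\ref{lem:lln} holds for the three functions
\[
qI(p\le s)-cI(p>\lambda),\qquad \theta I(p\le s),\qquad \theta.
\]
The first gives $S(\lfloor nt\rfloor)/n\to D(t)$ uniformly, with $D$ as in \eqref{eq:drift}. Because $\Pi$ is strictly decreasing, $D>0$ on $(0,t^*)$ and $D<0$ on $(t^*,1]$; either interval may be empty.

For $0<t<t^*$ we have $S(\lfloor nt\rfloor)\to\infty$, so \eqref{eq:walk} gives $K\ge\lfloor nt\rfloor$ for all large $n$. Thus $\liminf K/n\ge t^*$. On the other hand, $S(K)\ge-q$, so by uniform convergence every limit point $u$ of $K/n$ has $D(u)\ge0$, and hence $u\le t^*$. This proves $K/n\to t^*$.

Uniform convergence for the other two functions now gives
\[
\frac1n\sum_{i\le K}\theta_iI(p_i\le s)\to F_1(s)\,t^*\Pi(t^*),\qquad
\frac1n\sum_{i\le n}\theta_i\to\Pi(1)>0.
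\]
Dividing yields the limit of $\mathrm{Pow}$.
\end{proof}

\section*{Appendix C: Necessity of Condition (\ref{eq:grid})}

This appendix plays no part in the proofs above. It shows that making \eqref{eq:grid} explicit does not weaken the original theorem.

\begin{proposition}\label{prop:grid}
Fix $s$, $\lambda$ and a VCT model satisfying the assumptions of Theorem~\ref{thm:power}, except possibly \eqref{eq:grid}. If $K/n\to t^*$ almost surely for every $q\in(0,1)$, then \eqref{eq:grid} holds.
\end{proposition}

\begin{remark}
Regularity of $\Pi$ alone does not imply \eqref{eq:grid}. Let $\pi(t)=1-t/2$ for irrational $t$ and $\pi(t)=1/2$ for rational $t$. Then $\Pi(t)=1-t/4$ is Lipschitz and strictly decreasing, but the sums in \eqref{eq:grid} tend to $t/2$.
\end{remark}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:grid}}]
Fix $t\in(0,1)$, so that $0<\Pi(t)<1$. As a function of $q\in[0,1]$, $\chi$ is continuous, at least $1$ at $q=0$, and zero at $q=1$. Choose $q\in(0,1)$ with $\chi=\Pi(t)$, so that $t^*=t$. Almost surely $K<n$ for all large $n$, and then \eqref{eq:walk} gives $S(K)\ge-q$ and $S(K+1)<c$. Since $S$ has bounded steps and $K/n\to t$, it follows that $S(\lfloor nt\rfloor)/n\to0$ almost surely. By bounded convergence,
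\[
\frac{\E\,S(\lfloor nt\rfloor)}{n}=s(1-q)\left(\frac{1}{n\chi}\sum_{i\le nt}\pi(i/n)-\frac{\lfloor nt\rfloor}{n}\right)\to0,
\]
which is \eqref{eq:grid} at $t$. The case $t=0$ is trivial, and the case $t=1$ follows on letting $t\uparrow1$, because $0\le\pi\le1$.
\end{proof}

\end{document}
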